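# Channel Sensing with Errors: A Multimodular Ordering of Uniform and Random Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who can sense a channel only $m$ times in a window must decide how evenly to spread the samples. False alarms and missed detections make this hard to analyze, since the value of a schedule no longer splits into one term per sampling interval. We prove two structural results. First, for a two-state Markov on-off channel and any memoryless sensor, the negative of the information carried by the readings about the channel trajectory is multimodular in the sampling times. Hence, among periodic schedules with a given budget, uniform sensing (balanced sensing in slotted time) has the largest information rate. In a finite window it is within one bit of the best nonadaptive schedule. No sparsity condition is needed. Second, the expectation of every continuous multimodular cost of the joint configuration is nonincreasing in $\beta$ along the circular $\beta$ ensemble. Together these results show that the expected information increases strictly with $\beta$ for every informative sensor. The Fisher information on the switching rate decreases strictly with $\beta$ when the sensor is error-free and the window spans at least $Cm^3\ln m$ correlation times, where $C$ depends on the channel utilization.

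## I. Introduction

Opportunistic spectrum access depends on what a secondary user can learn about a channel from a small number of measurements. The user would like to know both what the channel has been doing and how quickly it changes. Both depend on where the measurements are placed.

Liang and Liu [1] studied this placement problem for an error-free sensor. For a Markov channel they showed that uniform sensing minimizes the Fisher information when all sampling intervals are long. They then proposed drawing the sampling times from the circular $\beta$ ensemble, which runs from independent placement at $\beta=0$ to uniform sensing at $\beta=\infty$, and compared its members by simulation. Their analysis rests on the likelihood being a product over sampling intervals. With sensing errors the readings form a hidden Markov process and this product form is lost. Even the entropy rate of such a process is known only implicitly [2].

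Several lines of work bear on the problem. Gabran et al. [3] analyzed traffic estimators in the presence of sensing errors, and Krishnamurthy [4] obtained threshold policies for costly observation of a noisy chain. Hajek [5] introduced multimodular costs and proved that balanced sequences minimize them; see also [6]. Dance and Silander [7] found related sequences to be optimal for observing a scalar Gaussian process. These results identify an optimum, but do not rank random schemes. For random schemes, Baccelli et al. [8] ranked Gamma renewal probes by the variance of a sample mean, and Błaszczyszyn and Yogeshwaran [9] compared point processes by their clustering. For $\beta$ ensembles, Baslingker [10] compared rescaled extreme eigenvalues at different $\beta$, and Johnston [11] used log-concavity to bound individual gaps. None of these comparisons covers a cost, such as hidden Markov information, in which all the sampling times interact.

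This paper makes the following contributions.

- For a two-state Markov channel and any memoryless sensor, we prove that the negative of the sensed information is multimodular (Theorem 1).
- We deduce that uniform sensing, or balanced sensing in slotted time, maximizes the information rate among periodic schedules with a given budget. It also minimizes the evidence that the channel has memory (Theorem 2).
- We prove that the joint law of the circular $\beta$ ensemble is monotone in $\beta$ for all continuous multimodular costs (Theorem 3). For local costs of polynomial growth this passes to the $\mathrm{Sine}_\beta$ limit.
- We rank the whole family by sensed information, for every informative sensor, every window and every $m\ge2$ (Theorem 4). We obtain the opposite ranking by Fisher information for an error-free sensor and very long windows (Theorem 5).

Section II describes the model and Section III introduces multimodular costs. Section IV treats deterministic schedules and Section V random ones. Section VI concludes, and one technical lemma is proved in the Appendix.

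## II. The Channel Model

The channel $Z(t)\in\{0,1\}$ is a stationary Markov process with generator
$$Q=\begin{pmatrix}-\theta_0&\theta_0\\ \theta_1&-\theta_1\end{pmatrix},\qquad \theta_0,\theta_1>0 .$$
Put $\lambda=\theta_0+\theta_1$, so that $1/\lambda$ is the correlation time, and let $u=\theta_0/\lambda$ be the utilization. The process is reversible. We write $h(u)\le\ln2$ for the entropy of $Z(0)$.

A sample taken in state $z$ returns a reading with density $b_z$ with respect to some measure $\nu$. Readings are conditionally independent given $Z$. This covers binary decisions with any error probabilities, as well as raw energy measurements. The sensor is *informative* if its two output laws differ.

A schedule is an element of $\mathcal O_m=\{t\in\mathbb R^m:t_1\le\dots\le t_m\}$. It may be random, but it is independent of the channel and known to the user. With $Y_j$ the reading at $t_j$, define
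$$\mathcal I(t)=I(Z;Y_1,\dots,Y_m),\qquad D(t)=\mathrm{KL}\big(P_{Y_1,\dots,Y_m}\,\|\,P_{Y_1}\times\dots\times P_{Y_m}\big).$$
The *sensed information* $\mathcal I$ measures what is learned about the trajectory. The divergence $D$ measures the evidence of memory. Over independent repetitions of the experiment, it is the Stein exponent for distinguishing the channel from a memoryless one with the same utilization. Conditional independence of the readings gives
$$\mathcal I(t)+D(t)=m\,I(Z(t_1);Y_1), \tag{1}$$
and the right side does not depend on $t$. Both functions are continuous, since mutual information is continuous in the law of the finite-valued input $(Z(t_j))_{j\le m}$.

We also use the periodic schedules with $m$ samples per period $T$:
$$\mathcal S=\{(t_j)_{j\in\mathbb Z}:\ t_j\le t_{j+1},\ t_{j+m}=t_j+T\}.$$

## III. Multimodular Costs

Let $\mathcal L$ be a convex set of real functions on some index set, any two of which are at finite uniform distance. Suppose $\mathcal L$ is closed under pointwise maximum $\vee$, pointwise minimum $\wedge$, and addition of constants. Both $\mathcal O_m$ and $\mathcal S$ are such sets.

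We call $F:\mathcal L\to\mathbb R$ *multimodular* if it is continuous for the uniform distance and
$$F(t+c)=F(t),\qquad F(t\vee s)+F(t\wedge s)\le F(t)+F(s) \tag{2}$$
for all $t,s\in\mathcal L$ and $c\in\mathbb R$. For schedules, this is Hajek's notion expressed in sampling times instead of intervals. It is also known as L-convexity [12]. The simplest example is a continuous convex function of one difference $t_j-t_i$.

The following fact is known in finite dimension [12]. We will need it for spaces of functions as well.

**Lemma 1.** *A multimodular function is convex.*

*Proof.* Given $t,s$, let $d=t-s$ and $c=(\sup d+\inf d)/2$. Put $t'=t\wedge(s+c)$ and $s'=(t-c)\vee s$. Then
$$t'+s'=t+s,\qquad t'-s'=c-|d-c|,$$
and (2) gives $F(t')+F(s')\le F(t)+F(s)$. The oscillation of $t'-s'$ is at most half that of $d$. On iterating, both functions converge uniformly to $(t+s)/2$, up to additive constants. Hence $2F((t+s)/2)\le F(t)+F(s)$, and continuity gives convexity. ∎

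## IV. Best and Worst Sampling Sequences

### A. An intuitive explanation

Cut a schedule at a time $\tau$. The readings on the two sides are redundant only through what they reveal about the single bit $Z(\tau)$. Moving a sample toward $\tau$ should make its side more informative about that bit. Improving one side should also create more redundancy when the other side is already good. These two statements together give (2).

The first statement is the delicate one. A sample that approaches $\tau$ also moves away from the earlier samples, which makes the readings harder to combine.

### B. Moving samples toward a cut

For a schedule with all times at most $\tau$, let $\xi(t)=P(Z(\tau)=1\mid\text{readings at }t)$. The next lemma is related to the tree domination lemma of Evans, Kenyon, Peres and Schulman [13], which concerns symmetric channels. Here neither the chain nor the sensor need be symmetric.

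**Lemma 2.** *Let $t,s\in\mathcal O_k$ satisfy $t_j\le s_j\le\tau$ for all $j$. Then $(Z(\tau),\xi(s))$ and $(Z(\tau),\xi(t))$ can be realized together so that $Z(\tau)-\xi(s)-\xi(t)$ is a Markov chain. The mirror statement holds for samples after $\tau$.*

*Proof.* We first show that $E|\xi(t)-c|\le E|\xi(s)-c|$ for $c\in[0,1]$. One can pass from $t$ to $s$ by moving one sample at a time, starting with the last. So let the $j$th sample be at a variable time $r$ between its neighbors, with $\tau$ serving as the last neighbor.

Fix the values of all the other readings. Let the row vector $v(r)\ge0$ give the joint density of the earlier readings and $Z(r)$. Let $w_z(r)$ be the joint density of the later readings and $Z(\tau)$ given $Z(r)=z$, summed over $Z(\tau)$ against the weight $Z(\tau)-c$. Then $v'=vQ$ and $w'=-Qw$.

Put $A_z=v_zw_z$. The quantity $E|\xi-c|$ is the integral, over the other readings, of
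$$N(r)=\int|A_0(r)b_0+A_1(r)b_1|\,d\nu .$$
The differential equations give
$$A_1'=-A_0'=\theta_0v_0w_1-\theta_1v_1w_0. \tag{3}$$
Thus $S=A_0+A_1$ is constant, and $N=n(A_1)$ with $n(a)=\int|(S-a)b_0+ab_1|\,d\nu$. The function $n$ is convex. It attains its minimum $|S|$ on the whole interval $K$ with endpoints $0$ and $S$.

If $A_1$ lies above $K$, then $A_1>0>A_0$. Hence $w_1>0>w_0$, and (3) gives $A_1'\ge0$. Similarly $A_1'\le0$ when $A_1$ lies below $K$. So once $A_1$ is outside $K$ it can only move farther away, and $N$ is nondecreasing. This proves the claimed inequality.

Both posteriors have mean $u$, so $\xi(t)$ is dominated by $\xi(s)$ in the convex order. By Strassen's theorem [14], they have a coupling with $E[\xi(s)\mid\xi(t)]=\xi(t)$. Given this pair, let $Z(\tau)=1$ with probability $\xi(s)$. Both joint laws are then correct, and the Markov property holds. The mirror statement follows from reversibility. ∎

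### C. Multimodularity of the sensed information

**Theorem 1.** *For every sensor and all $\theta_0,\theta_1>0$, the functions $D$ and $-\mathcal I$ are multimodular on $\mathcal O_m$. In particular, $\mathcal I$ is jointly concave in the sampling intervals.*

*Proof.* By (1) it suffices to treat $D$. Continuity was noted in Section II, and translation invariance follows from stationarity.

Given $t,s$, let $t^{(k)}$ agree with $t\wedge s$ before index $k$ and with $t$ from index $k$ on. Define $s^{(l)}$ in the same way. All the schedules $t^{(k)}\vee s^{(l)}$, for $1\le k,l\le m+1$, lie in $\mathcal O_m$. Telescoping in $k$ and $l$ writes
$$D(t\vee s)+D(t\wedge s)-D(t)-D(s)$$
as a sum of mixed differences, each of which moves coordinates $k$ and $l$ only. The terms with $k=l$ vanish, because one of the two moves is null.

It therefore suffices to consider four ordered schedules in which coordinates $i<j$ each take an early or a late value, while the others are fixed. The schedule with $i$ late and $j$ early is ordered. So a single time $\tau$ separates the first $i$ samples from the others in all four schedules.

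Let $L$ and $R$ be the posterior probabilities of $Z(\tau)=1$ given the two groups of readings. The groups are conditionally independent given $Z(\tau)$. The density of their joint law with respect to the product of their laws is thus $1+(L-u)(R-u)/(u(1-u))$. Consequently
$$D(t)=D(t_1,\dots,t_i)+D(t_{i+1},\dots,t_m)+I(L;R).$$
The first two terms do not contribute to the mixed difference.

Write $L^+,L^-$ for the left posterior with sample $i$ late and early, respectively. Write $R^+,R^-$ for the right posterior with sample $j$ early and late. By Lemma 2 we may realize them as a Markov chain
$$L^--L^+-Z(\tau)-R^+-R^- .$$
The chain rule and data processing give
$$I(L^+;R^-)-I(L^-;R^-)=I(L^+;R^-\mid L^-)\le I(L^+;R^+\mid L^-)=I(L^+;R^+)-I(L^-;R^+).$$
This is the inequality in (2) for the four schedules. Concavity follows from Lemma 1. ∎

The last inequality is familiar in coding theory for symmetric channels [15]. Lemma 2 is what allows it to be applied to sampling times.

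### D. The extreme schedules

For $t\in\mathcal S$, define the information per period
$$J(t)=\lim_{n\to\infty}\frac1n\,\mathcal I(t_1,\dots,t_{nm}).$$

**Lemma 3.** *The limit exists, and*
$$0\le\mathcal I(t_1,\dots,t_m)-J(t)\le h(u). \tag{4}$$
*Moreover $-J$ is multimodular on $\mathcal S$ and is unchanged by a shift of the index $j$.*

*Proof.* Let $B_k$ be the readings in the $k$th period. By the chain rule, $B_k$ adds the information
$$\mathcal I(t_1,\dots,t_m)-I(B_k;B_1,\dots,B_{k-1}).$$
The subtracted term is nondecreasing in $k$ by stationarity. It is at most $h(u)$, since its two arguments are conditionally independent given one value of $Z$. This proves existence and (4).

Applying (4) with period $nT$ shows that the convergence is uniform, so Theorem 1 passes to the limit. One reading adds at most $\ln2$, which gives invariance under index shifts. ∎

**Theorem 2.** *Let $t^*_j=jT/m$. For every sensor, $t^*$ maximizes $J$ on $\mathcal S$. Every schedule of $m$ samples in $[0,T]$ satisfies*
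$$\mathcal I(t)\le\mathcal I(t_1^*,\dots,t_m^*)+h(u),\qquad D(t)\ge D(t_1^*,\dots,t_m^*)-h(u).$$
*If $T$ and all sampling times are required to be integers, the same statements hold with $t^*_j=\lceil jT/m\rceil$.*

*Proof.* We use a standard lattice argument, in the spirit of [5]. A maximizer $t$ exists, since $\mathcal S$ is compact modulo translations. Its translates and index shifts are maximizers. By (2), so is the pointwise minimum of finitely many maximizers.

Let $l$ minimize the periodic sequence $t_l-lT/m$. Then
$$\min_{0\le k<m}\big(t_{j+k}-kT/m\big)=t_l+(j-l)T/m$$
is a maximizer, and hence so is $t^*$. In the integer case use instead
$$\min_{0\le k<m}\big(t_{j+k}+\lceil-kT/m\rceil\big)=t_l+\lceil(j-l)T/m\rceil .$$
Finally, extend a schedule in $[0,T]$ periodically and apply (4) to it and to $t^*$. The bound on $D$ follows from (1). ∎

The loss of at most one bit is for the whole window, however large $m$ is. By (1), uniform sensing has both the largest rate of information about the trajectory and the smallest rate of evidence about its memory.

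At the other extreme, fix the first and last samples and impose a minimum spacing $\delta$. The convex function $D$ is then maximized at a vertex, where all intervals but one equal $\delta$. These are the two shapes found in [1] for the Fisher information. For $D$ they hold with sensing errors and without a sparsity condition.

## V. Random Sensing

### A. The circular $\beta$ ensemble

Let $m\ge2$. The ensemble consists of $m$ angles with joint density proportional to $\prod_{j<k}|e^{i\vartheta_j}-e^{i\vartheta_k}|^\beta$. Scale the circle to length $T$, extend periodically, and give the label $0$ to a uniformly chosen one of the $m$ points. This yields a random element of $\mathcal S$, and we write $E_\beta$ for its expectation. The case $\beta=\infty$ is uniform sensing with a random offset. The scheme of [1] samples at the $m$ points in $(0,T]$.

Take $T=2\pi$ for now. For complex $|\alpha|<1$, define
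$$M_\alpha(x)=x-2\,\mathrm{Im}\log(1-\alpha e^{ix}).$$
This function is increasing and Lipschitz in $x$, commutes with shifts by $2\pi$, and is harmonic in $\alpha$. It also satisfies
$$M_\alpha(x+c)=M_{\alpha e^{ic}}(x)+c. \tag{5}$$

We use the model of Killip and Nenciu [16], in the form given in [17, Theorem 1.9 and Section 2]. For $0<\beta<\infty$, let $\alpha_0,\dots,\alpha_{m-2}$ be independent and rotation invariant, with
$$P(|\alpha_k|>r)=(1-r^2)^{\beta(k+1)/2}. \tag{6}$$
Define phase functions by
$$\psi_0(x)=x,\qquad\psi_{k+1}(x)=x+M_{\alpha_k}(\psi_k(x)).$$
Let $\eta$ be independent and uniform on $[0,2\pi m)$. Then $t_j=\psi_{m-1}^{-1}(\eta+2\pi j)$ has the law described above, up to translation.

### B. A comparison for all multimodular costs

Propagating convexity backward is a classical way to compare one-dimensional diffusions [18]. Here the state is an entire function, and neither the recursion nor the final inversion preserves convexity in general. They do preserve (2), once we average over rotations.

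Let $\mathcal P_k$ be the set of continuous functions $\psi$ such that $\psi(x)-x$ is nondecreasing and $\psi(x+2\pi)=\psi(x)+2\pi(k+1)$. It is a set of the kind considered in Section III, and it contains $\psi_k$. Fix a multimodular $F$ on $\mathcal S$ and moduli $r_0,\dots,r_{m-2}\in[0,1)$. Define $V_k$ on $\mathcal P_k$ by
$$V_{m-1}(\psi)=\frac1{2\pi m}\int_0^{2\pi m}F\big((\psi^{-1}(\eta+2\pi j))_j\big)\,d\eta,$$
$$V_k(\psi)=\frac1{2\pi}\int_0^{2\pi}V_{k+1}\big(\mathrm{id}+M_{r_ke^{i\omega}}\circ\psi\big)\,d\omega. \tag{7}$$
Thus $V_0(\psi_0)$ is the conditional expectation of $F$ given $|\alpha_k|=r_k$ for all $k$.

**Lemma 4.** *Each $V_k$ is bounded and multimodular.*

*Proof.* The function $F$ is bounded and uniformly continuous, because $\mathcal S$ is compact modulo translations. Inversion does not increase uniform distances on $\mathcal P_{m-1}$, so $V_{m-1}$ is continuous. Inversion exchanges $\vee$ and $\wedge$, so $V_{m-1}$ satisfies the inequality in (2). Adding a constant to $\psi$ shifts $\eta$, and the integrand has period $2\pi m$ in $\eta$. Hence $V_{m-1}$ is translation invariant.

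Suppose the claim holds for $V_{k+1}$. The map $\psi\mapsto\mathrm{id}+M_\alpha\circ\psi$ is continuous and commutes with $\vee$ and $\wedge$. So $V_k$ is bounded, is continuous, and satisfies the inequality in (2). By (5), adding $c$ to $\psi$ shifts $\omega$ by $c$ and adds $c$ to the argument of $V_{k+1}$. Neither change affects (7). ∎

**Lemma 5.** *$V_0(\psi_0)$ is nondecreasing in each $r_k$.*

*Proof.* Let $r<r'$, and let $\Pi$ be the Poisson kernel with parameter $r/r'$, normalized to have integral one. Harmonicity gives, for all $x$,
$$M_{re^{i\omega}}(x)=\int_0^{2\pi}\Pi(\omega-\omega')\,M_{r'e^{i\omega'}}(x)\,d\omega' .$$
By Lemmas 4 and 1, $V_{k+1}$ is continuous and convex. Apply Jensen's inequality and average over $\omega$. This shows that, for every $\psi$, the value (7) with $r_k=r$ is at most its value with $r_k=r'$. Neither $V_{k+1}$ nor $\psi_k$ depends on $r_k$, and $V_0(\psi_0)=E\,V_k(\psi_k)$. ∎

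**Theorem 3.** *For every $m\ge2$ and every multimodular $F$ on $\mathcal S$, the function $\beta\mapsto E_\beta F$ is nonincreasing on $[0,\infty]$. It is strictly decreasing unless $F$ is an affine function of the sampling intervals.*

*Proof.* Realize (6) by $|\alpha_k|^2=1-U_k^{2/(\beta(k+1))}$, with independent uniform variables $U_k$. Every modulus then decreases in $\beta$, so Lemma 5 gives monotonicity on $(0,\infty)$. The endpoints follow by continuity. As $\beta\to0$ the densities converge, and as $\beta\to\infty$ all the $\alpha_k$ tend to $0$.

The explicit density shows that $E_\beta F$ is real analytic on $(0,\infty)$. If it is not strictly decreasing, it is therefore constant, and $E_0F=F(t^*)$ with $t_j^*=jT/m$. At $\beta=0$ the vector of intervals has full support on the simplex, and its mean is the center. Equality in Jensen's inequality forces the convex function $F$ to be affine. ∎

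The theorem concerns the joint law of all the points. For example, it applies to the discrepancy
$$\max_j(t_j-jT/m)-\min_j(t_j-jT/m),$$
since a maximum and the negative of a minimum both satisfy the inequality in (2). It also survives the long-window limit.

**Corollary 1.** *Let $f$ be multimodular on $\mathcal O_{k+1}$, with at most polynomial growth in the intervals. Consider $k+1$ consecutive points of the unit-intensity $\mathrm{Sine}_\beta$ process, starting from a typical point. The expectation of $f$ at these points is nonincreasing in $\beta\in(0,\infty)$.*

*Proof.* With $T=m\to\infty$, the ensemble converges in law to this simple stationary process [17], [19], [20]. Both before and after the limit, the expectation in question equals
$$E\sum_{t_j\in[0,1)}f(t_j,\dots,t_{j+k}).$$
The numbers of points in $[0,1)$ converge in law, and they and their limit have mean one. They are therefore uniformly integrable. It follows that the vector of $k$ intervals after a typical point converges in law.

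By Theorem 3, the $n$th moment of an interval is at most its value at $\beta=0$, which is at most $n!$. Hence the expectations of $f$ converge, and the ordering passes to the limit. ∎

### C. Effect on the sensed information

**Theorem 4.** *Sample at the $m\ge2$ points of the ensemble in $(0,T]$. For every informative sensor and all $T,\theta_0,\theta_1>0$, the expected sensed information is strictly increasing in $\beta\in[0,\infty]$, and the expected divergence $D$ is strictly decreasing.*

*Proof.* For $t\in\mathcal S$, let $D_a(t)$ be the value of $D$ at the $m$ points in $(a,a+T]$. Put
$$F(t)=\frac1T\int_0^TD_a(t)\,da .$$
By rotation invariance, $E_\beta F$ is the expected divergence of the scheme. The function $F$ is translation invariant, and it is continuous by bounded convergence.

We check that $D_a$ satisfies the inequality in (2). Given $t,s$, choose $n$ so that all their points in the window have indices $|j|\le n$. For such $j$ and for $B>0$, put
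$$\chi_j(x)=\begin{cases}x+(j-n-1)B,&x\le a,\\ x,&a<x\le a+T,\\ x+(j+n+1)B,&x>a+T.\end{cases}$$
The map $t\mapsto(\chi_j(t_j))_{|j|\le n}$ takes values in $\mathcal O_{2n+1}$ and commutes with $\vee$ and $\wedge$. As $B\to\infty$, each displaced sample becomes independent of all the others. So for each of $t,s,t\vee s,t\wedge s$, the divergence of the image tends to $D_a$. Theorem 1 now gives the inequality, and $F$ is multimodular.

Since $F$ is invariant under cyclic shifts of the intervals, it can be affine only if it is constant. To exclude this, write
$$D=\sum_{k\ge2}I(Y_k;Y_1,\dots,Y_{k-1}).$$
By Lemma 2, each term is largest when all samples coincide. At spacing $T/m$, the law of $(Y_1,Y_2)$ is a mixture of its law at spacing zero and the product law, with weight $e^{-\lambda T/m}<1$ on the former. By convexity of divergence, the term $k=2$ is at most $e^{-\lambda T/m}$ times its value at spacing zero. That value is positive for an informative sensor.

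Thus $F$ is not constant. Theorem 3 and (1) complete the proof. ∎

### D. Effect on the Fisher information

We now take an error-free sensor and estimate $\theta_0$ with $u$ known. By [1], an interval of length $\Delta$ contributes Fisher information $\theta_0^{-2}G(\lambda\Delta)$, where
$$G(z)=\frac{u(1-u)\,z^2q^2(1+q)}{(1-q)(1-u+uq)(u+(1-u)q)},\qquad q=e^{-z}.$$
Lemma 1 of [1] states that $G$ is convex for $z>z_*=\max\{2+\sqrt2,\,|\ln(u/(1-u))|\}$. Since $G$ tends to zero, it is also decreasing there.

However, $G(0)=0$, and the ensemble produces arbitrarily short intervals. So Theorem 3 does not apply directly, and we need separate control of short intervals. Let $p_\beta$ be the density of $(t_1-t_0)/T$, and put $\sigma_\beta=-\partial_\beta\ln p_\beta$.

**Lemma 6.** *For $m\ge2$, $\beta>0$ and $0<x'\le x\le x_0:=10^{-3}m^{-3}$,*
$$p_\beta(x')\le2p_\beta(x),\qquad1\le\sigma_\beta(x)\le m^2+\ln(1/x).$$

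We prove this lemma in the Appendix.

**Theorem 5.** *There is a constant $C(u)$ with the following property. If the sensor is error-free, $m\ge2$ and $\lambda T\ge C(u)\,m^3\ln m$, then the Fisher information of the scheme is strictly decreasing in $\beta\in[0,\infty]$.*

*Proof.* Constants below depend only on $u$. Put $\rho=\lambda T$ and $z_0=\rho x_0$. By taking $C(u)$ large we may assume $z_0>z_*$.

The end of the window falls in a cyclic interval of length $xT$ with probability $x$, and that interval is lost. The Fisher information is therefore
$$m\theta_0^{-2}\int_0^1f\,p_\beta\,dx,\qquad f(x)=(1-x)G(\rho x).$$
On $[z_*/\rho,1]$, the function $f$ is convex and decreasing, being a product of nonnegative functions with these properties.

Let $\ell$ be the tangent to $f$ at $x_0$. Let $f_1$ equal $\ell$ on $[0,x_0]$ and $f$ on $[x_0,1]$. This function is convex, so $\int f_1p_\beta$ is nonincreasing in $\beta$ by Theorem 3.

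The remainder $f_2=f-f_1$ vanishes beyond $x_0$ and is nonnegative on $[z_*/\rho,x_0]$. The formula for $G$ gives
$$\ell(0)\le\varepsilon:=C_1(1+z_0)e^{-z_0},\qquad f(x)\ge c\rho x\quad\text{on }[0,z_*/\rho].$$
Take $C(u)$ large enough that $\varepsilon\le c/2$. Then $f_2\ge c/2$ on $[1/\rho,2/\rho]$. Moreover $f_2$ can be negative only for $x<\varepsilon/(c\rho)$, and there it is at least $-\varepsilon$. Lemma 6 yields
$$-\frac{d}{d\beta}\int f_2p_\beta=\int f_2\sigma_\beta p_\beta\ \ge\ \frac{p_\beta(1/\rho)}{\rho}\left[\frac c4-\frac{2\varepsilon^2}{c}\Big(m^2+1+\ln\frac{c\rho}{\varepsilon}\Big)\right].$$
Here $\rho=10^3m^3z_0$ and $z_0\ge10^{-3}C(u)\ln m$. For large $C(u)$ the bracket is positive, for all $m\ge2$. The endpoints follow by continuity. ∎

In this regime Theorems 4 and 5 give a strict tradeoff. Any increase in $\beta$ gains information about the trajectory and loses information about the switching rate. Independent placement is the best member of the family for estimating that rate, in agreement with the simulations of [1].

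### E. Discussion of other models

Theorem 3 involves no channel model, and it applies to any criterion satisfying (2). Theorem 1 does not extend to all alternating renewal channels. With equal deterministic on and off durations and an error-free sensor, $D(t_1,t_2)$ is a nonconstant periodic function of $t_2-t_1$, and so is not convex.

We have not ordered the Fisher information in the presence of sensing errors. The window required in Theorem 5 is also much longer than those simulated in [1]. We expect $\lambda T\ge C(u)\,m$ to suffice, but have not proved this.

## VI. Conclusion

For a two-state Markov channel observed through any memoryless sensor, the negative of the sensed information is multimodular. This identifies the periodic schedule with the largest information rate, without requiring a formula for that rate. The circular $\beta$ ensemble is monotone for every continuous multimodular cost, so the same property ranks the whole family of random schemes. Whether the ensemble is monotone for all jointly convex functions of its intervals is left open.

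## Appendix: Proof of Lemma 6

Put two neighboring points at angles $\pm\pi x$, and let $n=m-2$. Then
$$p_\beta(x)=(m-1)(2\sin\pi x)^\beta\,\frac{W_x(\beta)}{W(\beta)},$$
where $W$ is the normalizing constant of the ensemble and
$$W_x(\beta)=\int_{(\pi x,\,2\pi-\pi x)^n}\prod_{j<k}|e^{i\vartheta_j}-e^{i\vartheta_k}|^\beta\prod_j\Big(4\sin^2\frac{\vartheta_j}2-4\sin^2\frac{\pi x}2\Big)^\beta\frac{d\vartheta}{(2\pi)^n}.$$
Clearly $W_x\le W_0$. By Hölder's inequality, $\ln W_x$ is convex in $\beta$.

For $0\le x'\le x$, contract the long arc by the factor $\kappa=(1-x)/(1-x')$. The integrand involves at most $m^2/2$ chords. Each is multiplied by at least $\kappa$, because $\sin(\kappa y)\ge\kappa\sin y$ on $[0,\pi]$. Hence
$$W_x\ge\kappa^{\,n+\beta m^2/2}\,W_{x'} . \tag{8}$$
The function $\sin(\pi x)(1-x)^{m^2/2}$ increases on $[0,x_0]$. So (8) gives $p_\beta(x)\ge\kappa^np_\beta(x')\ge p_\beta(x')/2$, which is the first assertion.

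*Upper bound on $\sigma_\beta$.* Below, primes denote derivatives in $\beta$. Jensen's inequality gives $W_0\ge1$, and $W_x(0)=(1-x)^n$. Convexity and (8) therefore give
$$(\ln W_x)'\ge\frac{\ln W_x(\beta)-\ln W_x(0)}{\beta}\ge\frac{m^2}2\ln(1-x).$$
Every chord has length at most $2$, so $(\ln W)'\le(m^2/2)\ln2$. Since $2\sin\pi x\ge x$, we obtain $\sigma_\beta(x)\le m^2+\ln(1/x)$.

*Lower bound on $\sigma_\beta$.* Write $\gamma_j=\Gamma(1+j\beta/2)$. The Dyson and Morris integrals [21, Chapter 4] give
$$W=\frac{\gamma_m}{\gamma_1^m},\qquad W_0=\prod_{j=0}^{n-1}\frac{\gamma_{j+4}\gamma_{j+1}}{\gamma_{j+2}^2\gamma_1}=\frac{\gamma_m\gamma_{m+1}}{\gamma_{m-1}\gamma_2\gamma_3\gamma_1^{m-3}} .$$
Let $\Lambda$ be the digamma function. Its derivative at $1+y$ is positive and at most $\min\{1/y,\,2/(1+y)\}$ for $y>0$. Hence $0\le(\ln\gamma_j)''\le j^2/(2+j\beta)$, and
$$(\ln W_0)''\le\frac{4m^2}{2+m\beta}.$$
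This also holds for $m=2$, where $W_0=1$.

Set $\delta=(2+m\beta)/m^2$. By (8), $\ln W_0(\beta)-\ln W_x(\beta)\le xm(2+m\beta)\le\delta$. Convexity and $W_x\le W_0$ now yield
$$(\ln W_x)'(\beta)\le\frac{\ln W_x(\beta+\delta)-\ln W_x(\beta)}{\delta}\le\frac{\ln W_0(\beta+\delta)-\ln W_0(\beta)}{\delta}+1\le(\ln W_0)'(\beta)+3 .$$

Next, $W_0/W=\gamma_{m+1}\gamma_1^3/(\gamma_{m-1}\gamma_2\gamma_3)$ and $(\ln\gamma_j)'=\tfrac12\,j\Lambda(1+j\beta/2)$. The derivative of $j\Lambda(1+j\beta/2)$ with respect to $j$ is at most $\Lambda(1+j\beta/2)+1$. As $\Lambda$ is increasing,
$$\Big(\ln\frac{W_0}{W}\Big)'\le1+\Lambda\big(1+(m+1)\beta/2\big)-\Lambda(1+\beta/2)\le1+\ln(m+1).$$
Combining the last two displays gives
$$\sigma_\beta(x)\ge-\ln\big(2\pi(m+1)x\big)-4 .$$
For $x\le x_0$ we have $2\pi(m+1)x<e^{-5}$, so $\sigma_\beta(x)\ge1$. ∎
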